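# Routing and Correcting Do Not Separate: Minimax Regret in Online Deferral with Learned Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that buys expert answers and corrects them must learn, from the same purchases, how to correct each expert and what each corrected expert is worth. Montreuil, Carlier, Ng and Ooi (2026) proved pseudo-regret $O(\sqrt T\log T)$ for this problem. Under their assumptions we obtain $O(\sqrt{T\log T})$, with a constant that does not depend on the dimension of the correction model, and we show that this rate is optimal. We also determine the dependence on the other dimensions. With $K$ experts, free-risk dimension $d_0$, queried-risk dimension $d_c$ and $m=\min\{K,d_c\}$, the minimax regret for correction features of unrestricted dimension is
$$\widetilde\Theta\Big(\big(\sqrt{d_0}+m^{1/4}\sqrt{d_c}+\sqrt{mK}\big)\sqrt T\Big).$$
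The last term is an interaction: it can exceed, by a polynomial factor, the combined cost of learning the risks alone and the corrections alone. Our policy lets each candidate risk model train its own corrections, with step sizes proportional to its disagreement with the router.

## 1 Introduction

In learning to defer (L2D), a router decides whether its own prediction will do or whether to pay an expert (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) allow the learner to correct the answer it buys. A miscalibrated thermometer, for instance, gives poor readings but becomes valuable once its calibration is learned. Until then, its observed losses overstate its true risk.

Their algorithm, Response-Aware UCB, treats this overstatement as a corruption of the risk labels. Their main theorem gives pseudo-regret $O(\sqrt T\log((T+1)/\delta))$ with probability $1-\delta$. In its explicit form, the total error of the correction learner is multiplied by the dimension of the risk model. They give no lower bound, so it was not known how much of this cost is necessary.

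Our starting point is that correction errors mislead the router only on rounds where it overestimates an expert's risk. The learner cannot recognize these rounds, but each candidate risk model can say which rounds it believes they are. We therefore give every candidate its own corrections and train them on those rounds. The candidate bets that its correction will beat the router's forecast, and the bets determine both the forecast and the deployed correction.

We make three contributions. (i) Under the same assumptions, we prove regret $O(\sqrt{T\log((T+1)/\delta)})$, with an explicit bound that is free of the correction dimension (Theorem 6.3). (ii) We prove matching lower bounds (Theorem 6.4). The main one shows that unlearned corrections can hide the best expert completely, which forces regret $\Omega(\sqrt{mKT})$. (iii) For models that hold only up to an error $\varepsilon$, a variant pays an additive $O(T\varepsilon)$ without being told $\varepsilon$ (Proposition A.2).

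## 2 Related work

**Learning to defer.** Mao et al. (2024) study regression with several paid experts, and Duy et al. (2026) study online deferral with varying experts. Both deploy answers unchanged. The protocol, comparator and assumptions used here are those of Montreuil et al. (2026), whose guarantee is the best we know for this problem. It builds on the corruption-robust weights of He et al. (2022).

**Online bandits.** Without corrections, the problem is essentially a linear contextual bandit with adaptive contexts. For $K\le d$ actions, Jin (2026) showed that the minimax regret of that problem is $\widetilde\Theta(K^{1/4}\sqrt{dT})$. Our term $m^{1/4}\sqrt{d_c}$ comes from there: we use Jin's lower bound and adapt Jin's repair sequences to biased labels. The adaptation regresses on forecasts, as in Abbasi-Yadkori et al. (2012). Our $\sqrt{T\log T}$ lower bound adapts the multiscale construction of Li et al. (2019).

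We explore with the log-determinant barrier of Foster et al. (2020), who extend SquareCB (Foster and Rakhlin, 2020) and also handle unknown misspecification. The horizon rate $\sqrt{T\log T}$ alone is within reach of standard tools, such as EXP4.P (Beygelzimer et al., 2011) on a net of all parameters. The constant then grows polynomially with the correction dimension.

**Betting and learning experts.** Starving a learner that would have become good is a known obstacle in combining online algorithms (Agarwal et al., 2017; Singla et al., 2017). Our forecaster uses defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007). Running one learner per weighted subsequence comes from work on time-selection and groupwise regret (Blum and Mansour, 2007; Acharya et al., 2024). Oesterheld et al. (2023) test hypotheses that promise a value on their own recommendations. To our knowledge, using the stake of a bet as a step size (Lemma 5.1) and the interaction lower bound (Appendix B.1) are new.

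## 3 Background

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants. A tilde hides powers of $\log T$, and $\operatorname{clip}$ truncates to $[0,1]$ unless another interval is shown.

**Online gradient descent.** Let $F_1,\dots,F_n$ be convex and differentiable on a Euclidean unit ball. Projected gradient descent from $z_1=0$ with step $\nu$ satisfies, for every $z$ in the ball (Zinkevich, 2003),
$$\sum_s\{F_s(z_s)-F_s(z)\}\le\frac1{2\nu}+\frac\nu2\sum_s\|\nabla F_s(z_s)\|^2.\tag{1}$$

**Concentration.** If $X_t$ is adapted and $\mathbb E[e^{X_t}\mid\text{past}]\le1$, Markov's inequality gives $\sum_{t\le T}X_t\le\iota$ with probability at least $1-e^{-\iota}$. For $X_t\in[0,1]$ we have $e^{-X_t}\le1-X_t/2$, so with the same probability
$$\sum_t\mathbb E[X_t\mid\text{past}]\le2\sum_tX_t+2\iota.\tag{2}$$

**Adaptive linear bandits.** On each round a learner sees $k$ vectors $x_{t,j}$ in the unit ball of $\mathbb R^d$. It picks one and receives $x_{t,j}^\top\theta$ plus independent $N(0,1)$ noise, where $\|\theta\|_2\le1$. The menu is drawn by a mechanism that may depend on $\theta$ and the past.

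**Theorem 3.1** (Jin, 2026, Theorem 1). *If $2\le k\le d$ and $T\ge d^2$, every policy has expected pseudo-regret $\gtrsim k^{1/4}\sqrt{dT}$ for some $\theta$ and some menu mechanism.*

## 4 Protocol and comparator

**Protocol.** There are $K$ experts. Before acting on round $t$, the learner knows $\mathcal F_t$. It contains the past, an internal prediction $h_t$, the available experts and their fees $\beta_{t,j}\ge0$. It also contains features $x_t^0\in\mathbb R^{d_0}$, $c_{t,j}\in\mathbb R^{d_c}$ and $\ell_{t,j}\in\mathbb R^{d_\ell}$ of norm at most one. All of these may depend on the history.

The outcome $Y_t$ and answers $M_{t,j}$ are hidden. They satisfy $|Y_t-h_t|\le R$ and $|M_{t,j}-h_t|\le D$, and we put $G=R+D$. The learner picks an action $I_t$, possibly at random, and this choice does not affect the conditional law of $(Y_t,M_t)$. Action $0$ predicts $h_t$ for free. Action $j$ pays $\beta_{t,j}$ and reveals only $M_{t,j}$. Every round ends with $Y_t$ being revealed.

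**Response class.** Let $\mathbb B_q$ be the unit ball of $\mathbb R^{q+1}$, with $q\ge1$. With $P_k$ the Legendre polynomials, set
$$\phi_q(d)=\frac{(1,DP_1(d/D),\dots,DP_q(d/D))^\top}{\sqrt{1+qD^2}},$$
which has norm at most one on $[-D,D]$. Before querying $j$, the learner fixes a *response* $a\in\mathbb B_q$. It then predicts $M_{t,j}+Ga^\top\phi_q(M_{t,j}-h_t)$. The squared error divided by $4G^2$ is
$$\lambda_{t,j}(a)=\frac14\Big(\frac{Y_t-M_{t,j}}G-a^\top\phi_q(M_{t,j}-h_t)\Big)^2.$$
On $\mathbb B_q$ this function is convex, takes values in $[0,1]$, and has gradient norm at most one. A query to $j$ reveals the whole function.

**Oracle and regret.** Define the free risk and the normalized optimal queried risk by
$$L_t^0=\mathbb E[(Y_t-h_t)^2\mid\mathcal F_t],\qquad f^*_{t,j}=\min_{a\in\mathbb B_q}\mathbb E[\lambda_{t,j}(a)\mid\mathcal F_t].$$
Since $L_t^0\le R^2$, only the set $\mathcal A_t$ of available experts with $\beta_{t,j}<R^2$ matters. Let $C_t$ be the learner's squared error plus fee, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t,I_t]$. The oracle cost and pseudo-regret are
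$$C_t^*=\min\Big\{L_t^0,\ \min_{j\in\mathcal A_t}(4G^2f_{t,j}^*+\beta_{t,j})\Big\},\qquad\operatorname{Reg}_T=\sum_{t=1}^T(\mathbb E_tC_t-C_t^*).$$
For deterministic policies this is the definition of Montreuil et al. (2026).

## 5 Stake-Weighted Routing

The policy maintains a finite set $\Omega$ of *hypotheses*, with prior masses $\pi_\omega>0$ of total at most $1/2$. For each $j\in\mathcal A_t$, hypothesis $\omega$ announces an $\mathcal F_t$-measurable interval $[\underline f^\omega_{t,j},\overline f^\omega_{t,j}]\subseteq[0,1]$ for the expert's risk. Section 6.2 specifies the hypotheses.

### 5.1 Learning the response

Hypothesis $\omega$ has wealth $w_t^\omega$, initially $\pi_\omega$. For each expert it also has a matrix $\Theta^\omega_{t,j}\in\mathbb R^{d_\ell\times(q+1)}$ in the Frobenius unit ball, initially zero. It proposes the response $a^\omega_{t,j}=(\Theta^\omega_{t,j})^\top\ell_{t,j}\in\mathbb B_q$. One more bettor, the *auditor*, has wealth $w^\circ_t$, initially $1/2$, and always bets that the forecast is too low.

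**Forecast.** For $j\in\mathcal A_t$ and $f\in[0,1]$, let
$$\Phi_{t,j}(f)=\sum_\omega w_t^\omega\big\{(f-\overline f^\omega_{t,j})_+-(\underline f^\omega_{t,j}-f)_+\big\}-w_t^\circ/\sqrt T.$$
This function is continuous and negative at $0$. The forecast $\widehat f_{t,j}$ is its smallest zero, or $1$ if it has none. In both cases,
$$\Phi_{t,j}(\widehat f_{t,j})\,(\widehat f_{t,j}-z)\le0\qquad\text{for all }z\in[0,1].\tag{3}$$
The *stakes* of $\omega$ are
$$s^{\omega,+}_{t,j}=(\widehat f_{t,j}-\overline f^\omega_{t,j})_+,\qquad s^{\omega,-}_{t,j}=(\underline f^\omega_{t,j}-\widehat f_{t,j})_+.$$
At most one is nonzero. Their sum $s^\omega_{t,j}$ is the distance from the forecast to the interval.

**Pooling.** The deployed response averages over the hypotheses that consider the expert underrated:
$$a_{t,j}=\frac{\sum_\omega w_t^\omega s^{\omega,+}_{t,j}a^\omega_{t,j}}{\sum_\omega w_t^\omega s^{\omega,+}_{t,j}},\tag{4}$$
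with $a_{t,j}=0$ if the denominator vanishes.

**Updates.** After a query to $j=I_t$, let $Z_t=\lambda_{t,j}(a_{t,j})$ and define the gains
$$g_t^\omega=s^{\omega,+}_{t,j}\big(\widehat f_{t,j}-\lambda_{t,j}(a^\omega_{t,j})\big)+s^{\omega,-}_{t,j}\big(Z_t-\widehat f_{t,j}\big),\qquad g_t^\circ=\frac{Z_t-\widehat f_{t,j}}{\sqrt T}.$$
Each wealth is multiplied by $1+g/4$, where $g$ is its owner's gain. Each $\Theta^\omega_{t,j}$ takes a projected gradient step of size $1/2$ on the function
$$\Theta\mapsto s^{\omega,+}_{t,j}\,\lambda_{t,j}(\Theta^\top\ell_{t,j}).\tag{5}$$
Matrices of other experts are unchanged. On a free round, none of this state changes.

### 5.2 Accounting for response error

Call $\omega$ *valid* if there are fixed matrices $\overline\Theta_j$ in the Frobenius unit ball such that, almost surely for all $t$ and $j\in\mathcal A_t$,
$$\underline f^\omega_{t,j}\le f^*_{t,j},\qquad\mathbb E[\lambda_{t,j}(\overline\Theta_j^\top\ell_{t,j})\mid\mathcal F_t]\le\overline f^\omega_{t,j}.$$

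**Lemma 5.1** (Forecast certificate). *The following hold for any rule that selects the actions.*

*(a) On every path, $\sum_{t:I_t\ne0}(Z_t-\widehat f_{t,I_t})\le4\sqrt T$.*

*(b) Let $\omega$ be valid. It may be a random element of $\Omega$, provided its round-$t$ intervals are $\mathcal F_t$-measurable. For every $\iota>0$, with probability at least $1-e^{-\iota}$,*
$$\sum_{t:I_t\ne0}(s^\omega_{t,I_t})^2\le16\log(1/\pi_\omega)+4K+2\iota.$$

Learning the responses thus adds only $4K$ to the cumulative squared forecast error, whatever the horizon and the response dimension. Appendix A.1 gives the proof.

### 5.3 Choosing an action

Given a free-risk forecast $\widehat L_t\in[0,R^2]$ and bonuses $b_{t,j}\in[0,1]$, we score the actions by
$$J_{t,0}=\frac{\widehat L_t}{4G^2},\qquad J_{t,j}=\widehat f_{t,j}+\frac{\beta_{t,j}}{4G^2}-2b_{t,j}.$$
We draw $I_t$ from the distribution $p_t$ that the next lemma assigns to $J_t$, a subspace $U_t$ and a parameter $\gamma$. The lemma is a form of the barrier bound of Foster et al. (2020), and Appendix A.2 includes a proof.

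**Lemma 5.2** (Exploration). *Let $J\in\mathbb R^n$ and $\gamma>0$, and let $U\subseteq\mathbb R^n$ be a subspace of dimension at most $k$. There is a probability vector $p$ such that, for all $v\in U$,*
$$\sum_ip_iJ_i\le\min_i(J_i-v_i)+\frac k{4\gamma}+\gamma\sum_ip_iv_i^2.$$

## 6 Theory

### 6.1 Model assumptions

We keep the two assumptions of Montreuil et al. (2026). Each is required almost surely, for all $t$ and $j\in\mathcal A_t$.

**Assumption 6.1** (Optimal responses). There are fixed matrices with $\|\Theta_j^*\|_F\le1$ such that $(\Theta_j^*)^\top\ell_{t,j}$ attains $f^*_{t,j}$.

**Assumption 6.2** (Linear risks). There are fixed vectors with $L_t^0=R^2(x_t^0)^\top\theta_0^*$ and $f_{t,j}^*=c_{t,j}^\top\theta_*$. Their Euclidean norms are at most a known $S\ge1$.

The original norm bounds are stated relative to known positive-definite priors, and they supply such an $S$. Under Assumption 6.1, a hypothesis is valid whenever its intervals always contain $f^*_{t,j}$.

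### 6.2 Calibration

Fix $T\ge1$ and $\delta\in(0,1)$, and put
$$m=\min\{K,d_c\},\qquad\Lambda=\log(3ST),\qquad\iota=\log(6/\delta),\qquad B=d_c\Lambda+K+\iota.$$

**Net hypotheses.** Take a $1/T$-net of the radius-$S$ ball in $\mathbb R^{d_c}$, with at most $(3ST)^{d_c}$ points. Point $\theta$ announces the interval with endpoints $\operatorname{clip}(c_{t,j}^\top\theta\pm1/T)$. These hypotheses share prior mass $1/4$ equally.

**Free risk.** A second copy of the forecaster has one dummy expert, queried on every round. Its loss is $(Y_t-h_t)^2/R^2$ for every response, and its hypotheses come from the analogous net for the features $x_t^0$. We let $\widehat L_t$ be $R^2$ times its forecast.

**Variant I.** Use the net hypotheses, $b_{t,j}=0$ and $\gamma=\sqrt{mT/B}$. Let $U_t$ consist of the vectors with $v_0=0$ and $v_j=\alpha\widehat f_{t,j}-c_{t,j}^\top\theta$, for $\alpha\in\mathbb R$ and $\theta\in\mathbb R^{d_c}$. Its dimension is at most $\min\{K,d_c+1\}\le2m$.

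**Variant II.** This variant is designed for $K\ll d_c$. Set
$$r=(KB/d_c)^{1/4}\ge1,\qquad V_t=S^{-2}\mathrm{Id}+\sum_{s<t:I_s\ne0}c_{s,I_s}c_{s,I_s}^\top,\qquad u_{t,j}=\|c_{t,j}\|_{V_t^{-1}},$$
where $\|x\|_V^2=x^\top Vx$. Keep the net hypotheses. Add a *repair hypothesis* for every list of $n\le T+1$ triples $(t,j,\sigma)\in[T]\times[K]\times\{\pm1\}$, with prior mass $\frac18(4KT)^{-n}$. These masses sum to at most $1/4$.

A repair hypothesis holds a vector $\theta$, initially zero, and acts as follows on round $t$.

1. For each of its triples $(t,j,\sigma)$ with $j\in\mathcal A_t$ and $u_{t,j}>0$, in list order, it adds $\sigma rV_t^{-1}c_{t,j}/u_{t,j}$ to $\theta$.
2. It announces the intervals with endpoints $\operatorname{clip}(c_{t,j}^\top\theta\pm ru_{t,j})$.
3. After a query to $j$, it replaces $\theta$ by the minimizer of $\theta'\mapsto\|\theta'-\theta\|_{V_t}^2+(\widehat f_{t,j}-c_{t,j}^\top\theta')^2$.

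Use $b_{t,j}=\min\{1,ru_{t,j}\}$, $U_t=\{v:v_0=0\}$ and $\gamma=\sqrt{KT/B'}$, where $B'=B\Lambda/r^2+K+\iota$.

### 6.3 Regret guarantee

**Theorem 6.3** (Regret of stake-weighted routing). *Under the protocol of Section 4 and Assumptions 6.1 and 6.2, with probability at least $1-\delta$,*
$$\operatorname{Reg}_T\lesssim R^2\sqrt{T(d_0\Lambda+\iota)}+G^2\sqrt T\cdot\begin{cases}\sqrt{m(d_c\Lambda+K+\iota)}&\text{for Variant I},\\[2pt](Kd_cB)^{1/4}\sqrt\Lambda+\sqrt{K(K+\iota)}&\text{for Variant II}.\end{cases}$$
*In particular, Variant I satisfies*
$$\operatorname{Reg}_T\le C\sqrt{T\log\frac{T+1}\delta},$$
*where $C$ depends only on $R,D,S,K,d_0,d_c$, and not on $d_\ell$ or $q$.*

**Proof idea.** The auditor keeps total realized loss within $4\sqrt T$ above the total forecast. A valid hypothesis keeps the forecasts close to the optimal risks in squared error. Lemma 5.2 extends this control from the purchased experts to the oracle's choice. Appendix A contains the details.

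**Comparison with Response-Aware UCB.** Take $R=D=S=1$, $\delta=1/T$, unit risk priors and $K\le T$. The explicit bound of Montreuil et al. (2026) is
$$O\big((d_0+d_c)\sqrt T\log T+d_c\overline E_T\log T\big).$$
Their response budget $\overline E_T$ is $O(Kd_\ell(q+1)\log T)$, or $O(\sqrt{KT})$ if the response regularizer is set to $\sqrt{T/K}$. Uniformly over response dimensions, the coefficients of $\sqrt T$ compare as follows, up to logarithms.

| | $K\le d_c$ | $K\ge d_c$ |
|---|---|---|
| Response-Aware UCB | $d_0+d_c\sqrt K$ | $d_0+d_c\sqrt K$ |
| Theorem 6.3 | $\sqrt{d_0}+K^{1/4}\sqrt{d_c}+K$ | $\sqrt{d_0}+\sqrt{d_cK}$ |

The feature map they implement has $K\le d_c$. In that case our whole bound is of smaller order than their first term alone, for every response dimension. If $K\gg d_c$ and the response dimension is small, their bound can be the smaller one. The better guarantee can be selected before interaction.

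### 6.4 Lower bounds

Fix $R=D=S=1$, any $q\ge1$, and the values $K,d_0,d_c,d_\ell$. Let $\mathfrak R_T$ be the infimum over randomized policies of the worst-case $\mathbb E\operatorname{Reg}_T$ under Assumptions 6.1 and 6.2. Let $T_0$ be a sufficiently large universal constant.

**Theorem 6.4** (Lower bounds).

*(a) If $m\ge4$, $T\ge mK$ and $d_\ell\ge20\sqrt T$, then $\mathfrak R_T\gtrsim\sqrt{mKT}$.*

*(b) If $d_0\ge2$ and $T\ge d_0^2$, then $\mathfrak R_T\gtrsim\sqrt{d_0T\log(2+T/d_0^2)}$.*

*(c) If $m\ge4$ and $T\ge\max\{d_c^2,T_0\}$, then $\mathfrak R_T\gtrsim m^{1/4}\sqrt{d_cT/\log T}$.*

Part (b) shows that the fixed-parameter rate $\sqrt{T\log T}$ is optimal, already with one expert. Appendix B proves all three parts.

**Corollary 6.5** (Minimax regret). *Under the conditions of all three parts,*
$$\mathfrak R_T=\widetilde\Theta\Big(\big(\sqrt{d_0}+m^{1/4}\sqrt{d_c}+\sqrt{mK}\big)\sqrt T\Big).$$
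*If also $K\ge d_c\log T$ and $T\ge d_0^3$, then $\mathfrak R_T=\Theta\big(\sqrt{d_0T\log T}+\sqrt{d_cKT}\big)$, with no logarithmic gap.*

*Proof.* Apply Theorem 6.3 with $\delta=1/T$, using Variant II if $K<d_c$ and Variant I otherwise. One round costs at most $5G^2$, so the failure event contributes $O(1)$. Theorem 6.4 gives the lower bounds. ∎

**The two tasks interact.** Let $K=d_c=n$ and keep $d_0$ fixed. If the risk parameters are known, one can route optimally and apply (1) with step $\sqrt{K/T}$, for expected regret $O(n^{1/2}\sqrt T)$. If the response matrices are known, every hypothesis can use them. The term $4K$ then leaves Lemma 5.1, and Variant II, recalibrated without it, gives $\widetilde O(n^{3/4}\sqrt T)$. When both are unknown, the minimax regret is $\widetilde\Theta(n\sqrt T)$.

## 7 Conclusion

The optimal horizon rate for online deferral with learned responses is $\sqrt{T\log T}$, and it is attainable at no cost in the response dimension. For rich response models we also found the optimal dependence on the number of experts and the risk dimensions, including an unavoidable interaction between routing and correcting.

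These results are statistical. Unlike Response-Aware UCB, our policy is randomized and is not polynomial-time in the risk dimensions. Attaining the minimax rate in polynomial time remains open, as does the exact dependence on $d_\ell$ below the threshold $20\sqrt T$.

## Appendix A. Proof of the routing guarantee

We first prove the two lemmas of Section 5. We then bound the forecast errors and compare the policy with the oracle.

### A.1 Proof of the forecast certificate

All sums over $t$ run over queried rounds, and we drop the index $j=I_t$.

**Total wealth.** Gains lie in $[-1,1]$, so wealths stay positive. By (4) and Jensen's inequality,
$$\sum_\omega w_t^\omega s_t^{\omega,+}\lambda_t(a_t^\omega)\ge Z_t\sum_\omega w_t^\omega s_t^{\omega,+}.$$
Together with (3), this gives
$$\sum_\omega w_t^\omega g_t^\omega+w_t^\circ g_t^\circ\le\Phi_t(\widehat f_t)(\widehat f_t-Z_t)\le0.$$
Total wealth therefore never exceeds one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, a bettor with initial wealth $\pi$ and gains $g_t$ satisfies
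$$\sum_tg_t\le4\log(1/\pi)+\frac14\sum_tg_t^2.\tag{6}$$
For the auditor the right side is at most $4\log2+1/4\le4$. This proves (a).

**Response learning.** Now drop the index $\omega$. Let $\overline a_t=\overline\Theta_{I_t}^\top\ell_{t,I_t}$ and
$$\widetilde g_t=s_t^+\big(\widehat f_t-\lambda_t(\overline a_t)\big)+s_t^-\big(Z_t-\widehat f_t\big).$$
The function (5) has gradient norm at most $s_t$. Apply (1) with $\nu=1/2$ to each expert and sum over experts:
$$\sum_t(\widetilde g_t-g_t)=\sum_ts_t^+\{\lambda_t(a_t^\omega)-\lambda_t(\overline a_t)\}\le K+\frac14\sum_ts_t^2.$$
Adding (6) and using $|g_t|\le s_t$ yields
$$\sum_t\widetilde g_t\le4\log(1/\pi_\omega)+K+\frac12\sum_ts_t^2.\tag{7}$$
This holds on every path for all hypotheses at once, so it also holds for a random one.

**Concentration.** The stakes, the forecast and the responses $a_t,\overline a_t$ are determined by $(\mathcal F_t,I_t)$. Validity gives $\mathbb E_t\lambda_t(\overline a_t)\le\overline f_t$ and $\mathbb E_tZ_t\ge f_t^*\ge\underline f_t$. Hence
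$$\mathbb E_t\widetilde g_t\ge s_t^+(\widehat f_t-\overline f_t)+s_t^-(\underline f_t-\widehat f_t)=s_t^2.$$
Conditionally, $\widetilde g_t$ lies in an interval of length $s_t$. Hoeffding's lemma then gives $\mathbb E_t\exp(\frac32s_t^2-2\widetilde g_t)\le1$. With probability at least $1-e^{-\iota}$,
$$\sum_t\widetilde g_t\ge\frac34\sum_ts_t^2-\frac\iota2.$$
Combining this with (7) proves (b). ∎

### A.2 Proof of the exploration lemma

If $U=\{0\}$, put all mass on a smallest score. Otherwise we may assume $\dim U=k$. Write $U=\{(x_i^\top\xi)_i:\xi\in\mathbb R^k\}$, where the $x_i$ span $\mathbb R^k$, and let $H(p)=\sum_ip_ix_ix_i^\top$.

Choose $p$ as the minimum-norm minimizer, over the simplex, of
$$\sum_ip_iJ_i-\frac1{4\gamma}\log\det H(p).$$
This objective is convex, lower semicontinuous and finite at the uniform vector. A minimizer therefore exists, and $H=H(p)$ is positive definite there. The derivative toward vertex $i$ is nonnegative, which gives
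$$\sum_jp_jJ_j\le J_i-\frac{x_i^\top H^{-1}x_i}{4\gamma}+\frac k{4\gamma}.$$
For $v_i=x_i^\top\xi$, Young's inequality gives $v_i\le x_i^\top H^{-1}x_i/(4\gamma)+\gamma\xi^\top H\xi$. Since $\xi^\top H\xi=\sum_jp_jv_j^2$, the claim follows. ∎

### A.3 Forecast errors and repairs

We may assume $K\le T$. Otherwise both bounds of Theorem 6.3 follow from $\operatorname{Reg}_T\le5G^2T$.

The net point nearest to $\theta_*$ announces intervals of length at most $2/T$ that contain $f^*_{t,j}$. It is valid, and its stake $s_{t,j}$ satisfies $|\widehat f_{t,j}-f^*_{t,j}|\le s_{t,j}+2/T$. By Lemma 5.1(b), in either variant, with probability at least $1-\delta/6$,
$$\mathcal Q:=\sum_{t:I_t\ne0}(\widehat f_{t,I_t}-f^*_{t,I_t})^2\lesssim B.\tag{8}$$
The same argument applies to the free-risk forecaster, which has one expert. With Cauchy–Schwarz it gives, with probability at least $1-\delta/6$,
$$\sum_t|\widehat L_t-L_t^0|\lesssim R^2\sqrt{T(d_0\Lambda+\iota)}.\tag{9}$$

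**Lemma A.1** (A valid repair list). *In Variant II there is a random repair hypothesis $\omega^*$, of length at most $(1+\mathcal Q)/r^2$, whose round-$t$ intervals are $\mathcal F_t$-measurable and contain $f^*_{t,j}$.*

*Proof.* We build the list along the run. The run itself does not depend on this construction. On round $t$, as long as some $j\in\mathcal A_t$ has $|c_{t,j}^\top(\theta_*-\theta)|>ru_{t,j}$, take the first such $j$. Append $(t,j,\sigma)$, with $\sigma$ the sign of $c_{t,j}^\top(\theta_*-\theta)$, and perform that repair. Such a $j$ has $c_{t,j}\ne0$, so $u_{t,j}>0$.

Consider the potential $\|\theta-\theta_*\|_{V_t}^2$, which starts at most at one. A repair changes it by
$$-2r|c_{t,j}^\top(\theta_*-\theta)|/u_{t,j}+r^2<-r^2.$$
The objective in step 3 equals its nonnegative minimum plus $\|\theta'-\theta^+\|_{V_{t+1}}^2$, where $\theta^+$ is the minimizer. Evaluating it at $\theta'=\theta_*$ gives
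$$\|\theta^+-\theta_*\|_{V_{t+1}}^2\le\|\theta-\theta_*\|_{V_t}^2+(\widehat f_{t,j}-f^*_{t,j})^2.$$
The potential is nonnegative, so there are at most $(1+\mathcal Q)/r^2\le T+1$ repairs. The list therefore belongs to $\Omega$.

Its round-$t$ intervals contain $f_{t,j}^*$ by the stopping rule. They depend only on the triples with time at most $t$, which are determined by $\mathcal F_t$. ∎

On the event (8), we have $\log(1/\pi_{\omega^*})\lesssim1+B\Lambda/r^2$, because $\log(4KT)\le2\Lambda$. Apply Lemma 5.1(b) to $\omega^*$ and intersect its event with (8). Outside a further event of probability $\delta/6$,
$$\sum_{t:I_t\ne0}(s^{\omega^*}_{t,I_t})^2\lesssim B'.\tag{10}$$

To sum the bonuses, use $\min\{1,u^2\}\le2\log(1+u^2)$ and the matrix determinant lemma:
$$\sum_{t:I_t\ne0}\min\{1,u_{t,I_t}^2\}\le2\log\frac{\det V_{T+1}}{\det V_1}\le2d_c\log(1+S^2T)\le4d_c\Lambda.$$
Since $r\ge1$, Cauchy–Schwarz gives
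$$\sum_{t:I_t\ne0}b_{t,I_t}\le2r\sqrt{Td_c\Lambda}.\tag{11}$$

### A.4 Proof of the routing theorem

**One-round comparison.** Put $v_{t,0}=b_{t,0}=0$. For $j\in\mathcal A_t$, let $v_{t,j}=\widehat f_{t,j}-f^*_{t,j}$ in Variant I and $v_{t,j}=s^{\omega^*}_{t,j}$ in Variant II. In both cases $v_t\in U_t$ is $\mathcal F_t$-measurable, its entries lie in $[-1,1]$, and
$$J_{t,j}-v_{t,j}\le f^*_{t,j}+\beta_{t,j}/(4G^2).$$
In Variant II this holds because the interval of $\omega^*$ contains $f^*_{t,j}$ and has length at most $2b_{t,j}$.

Write $\epsilon_t=|\widehat L_t-L_t^0|$. Lemma 5.2, with $k=2m$ in Variant I and $k=K$ in Variant II, gives
$$\sum_ip_{t,i}J_{t,i}\le\frac{C_t^*+\epsilon_t}{4G^2}+\frac k{4\gamma}+\gamma\sum_ip_{t,i}v_{t,i}^2.\tag{12}$$
The definition of the scores gives
$$\frac{\mathbb E_tC_t}{4G^2}\le J_{t,I_t}+\frac{\epsilon_t}{4G^2}+2b_{t,I_t}+\mathbf 1\{I_t\ne0\}(\mathbb E_tZ_t-\widehat f_{t,I_t}).\tag{13}$$

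**Summation.** Scores lie in $[-2,5/4]$ and $Z_t\in[0,1]$. By the Azuma–Hoeffding inequality, each of
$$\sum_t\Big(J_{t,I_t}-\sum_ip_{t,i}J_{t,i}\Big)\qquad\text{and}\qquad\sum_{t:I_t\ne0}(\mathbb E_tZ_t-Z_t)$$
is $\lesssim\sqrt{T\iota}$ with probability at least $1-\delta/6$. With the same probability, (2) holds for $X_t=v_{t,I_t}^2$. Counting (8), (9) and (10), we have used at most six events, each failing with probability at most $\delta/6$.

On their intersection, sum (12) and (13) and apply Lemma 5.1(a):
$$\operatorname{Reg}_T\lesssim\sum_t\epsilon_t+G^2\Big\{\frac{kT}\gamma+\gamma\Big(\sum_tv_{t,I_t}^2+\iota\Big)+\sum_tb_{t,I_t}+\sqrt{T\iota}\Big\}.\tag{14}$$
The first term is bounded by (9). In Variant I, (8) and $\gamma=\sqrt{mT/B}$ bound the braces by a constant times $\sqrt{mTB}$. In Variant II, (10), (11) and $\gamma=\sqrt{KT/B'}$ bound them by a constant times
$$\frac{\sqrt{KTB\Lambda}}r+r\sqrt{Td_c\Lambda}+\sqrt{KT(K+\iota)}.$$
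The first two terms both equal $(Kd_cB)^{1/4}\sqrt{T\Lambda}$. This proves Theorem 6.3. ∎

### A.5 Approximate response and risk models

The robustness result of Montreuil et al. (2026) needs the response and queried-risk tolerances for calibration. Its approximation terms also carry dimension and logarithmic factors. The next result removes both, with $K$ in place of $m$ in the leading term.

**Proposition A.2.** *Suppose there are fixed matrices with $\|\overline\Theta_j\|_F\le1$ and fixed vectors $\overline\theta_0,\overline\theta$ of norm at most $S$ such that, almost surely for all $t$ and $j\in\mathcal A_t$,*
$$\mathbb E[\lambda_{t,j}(\overline\Theta_j^\top\ell_{t,j})\mid\mathcal F_t]\le f^*_{t,j}+\varepsilon,\qquad|f^*_{t,j}-c_{t,j}^\top\overline\theta|\le\varepsilon,\qquad|L_t^0/R^2-(x_t^0)^\top\overline\theta_0|\le\varepsilon.$$
*A policy that does not know $\varepsilon$ achieves, with probability at least $1-\delta$,*
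$$\operatorname{Reg}_T\lesssim G^2\big\{\sqrt{KT(B+d_0\Lambda)}+T\varepsilon\big\}.$$

*Proof.* We may assume $\varepsilon\le1$. Treat action $0$ as one more expert, with no fee and with loss $(Y_t-h_t)^2/(4G^2)$ for every response. Its optimal risk is $f_{t,0}^*=L_t^0/(4G^2)$.

Use equally weighted hypotheses $(\theta_0,\theta,\zeta)$, where $\theta_0,\theta$ range over the two nets and $\zeta\in\{1/T,2/T,\dots,4\}$. All lower endpoints are zero. The upper endpoint is $\operatorname{clip}(c_{t,j}^\top\theta+\zeta)$ for expert $j$ and $\operatorname{clip}\big(R^2(x_t^0)^\top\theta_0/(4G^2)+\zeta\big)$ for action $0$. Run the policy without bonuses, with $U_t$ the whole space and $\gamma=\sqrt{KT/(B+d_0\Lambda)}$.

Take the nearest net points and a grid value $\zeta\in[2\varepsilon+1/T,2\varepsilon+2/T]$. This hypothesis is valid, and its upper endpoints are at most $f^*_{t,i}+3\varepsilon+3/T$. Let $v_{t,i}$ be its stakes. Then
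$$\min_i(J_{t,i}-v_{t,i})\le C_t^*/(4G^2)+3\varepsilon+3/T,$$
and Lemma 5.1(b) gives $\sum_tv_{t,I_t}^2\lesssim B+d_0\Lambda$. The summation in Appendix A.4 now gives (14) with $k=K+1$, no bonuses, and $G^2(T\varepsilon+1)$ in place of $\sum_t\epsilon_t$. ∎

## Appendix B. Proof of the lower bounds

Throughout, $R=D=1$, $G=2$ and $h_t=0$. Features are padded with zeros to the required dimension, and $\mathbf e$ denotes a standard basis vector.

Two of the constructions use a common answer model. Let $Y$ be a uniform sign and $M=\sigma Y$, where $\sigma\in\{-1,0,1\}$ is independent of $Y$. The pair $(Y,M)$ reveals $\sigma$, and direct calculation gives
$$\mathbb E[Y\mid M]=\kappa M\quad\text{with}\quad\kappa=\frac{\mathbb E\sigma}{\mathbb E\sigma^2},\qquad\mathbb E(Y-\kappa M)^2=1-\frac{(\mathbb E\sigma)^2}{\mathbb E\sigma^2}.\tag{15}$$
The free risk is one, which a constant feature represents.

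### B.1 Hiding a good expert behind an unknown correction

We prove Theorem 6.4(a). Experts will be assigned to groups, and one hidden group will have lower optimal risk. Averaged over the unknown corrections, its answers will have exactly the same law as all other answers. Set
$$N=\lfloor m/2\rfloor,\qquad n=\big\lceil12\sqrt{T/(NK)}\big\rceil,\qquad\epsilon=\frac1{8\sqrt n}.$$
Then $2\le N\le K/2$, $N+1\le d_c$, $\epsilon\le1/8$ and $n\le13\sqrt{T/(NK)}$.

**Answer laws.** A law on $\{-1,0,1\}$ is determined by its first two moments. Let $Q$ have moments $(1/4,1/2)$, so its masses at $-1,0,1$ are $1/8,1/2,3/8$. By (15), its slope is $1/2$ and its risk is $7/8$.

For $|\xi|\le2$, let $Q_\xi$ have moments
$$\mathbb E\sigma=\frac{1+\epsilon\xi}4,\qquad\mathbb E\sigma^2=\frac{(1+\epsilon\xi)^2}{2(1+\epsilon^2)}.$$
These satisfy $0<\mathbb E\sigma<\mathbb E\sigma^2<1$, so $Q_\xi$ is a probability law. Its risk is $(7-\epsilon^2)/8$ for every $\xi$. Its slope satisfies
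$$\kappa(\xi)=\frac{1+\epsilon^2}{2(1+\epsilon\xi)},\qquad|\kappa(\xi)-\tfrac12|\le\tfrac32\epsilon.$$
The two moments differ from those of $Q$ by at most $\epsilon/2$ and $5\epsilon/2$. Hence
$$|Q_\xi(\sigma)/Q(\sigma)-1|\le12\epsilon\qquad\text{for every }\sigma.\tag{16}$$

For $\mu\in[1/5,4/5]$ and $x\in\{0,1\}$, let $\xi_x(\mu)=(x-\mu)/\sqrt{\mu(1-\mu)}\in[-2,2]$. When $x$ is Bernoulli$(\mu)$, this variable has mean zero and variance one. Comparing moments gives the key identity
$$\mu\,Q_{\xi_1(\mu)}+(1-\mu)\,Q_{\xi_0(\mu)}=Q.\tag{17}$$

**The instances.** An instance is indexed by a group $i^*\in[N]$ and bits $X_{j,k}$, for $j\in[K]$ and $k\in[n]$. All fees are zero.

The environment maintains public numbers $\mu_{i,j,k}$, initially $1/2$. Such a number is *spent* once it leaves $[1/5,4/5]$. A pair $(i,j)$ is *exhausted* when all its $n$ numbers are spent. A group is *closed* when more than $K/2$ of its pairs are exhausted, and *open* otherwise.

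On each round, assign to every open group $i$ a distinct expert $j$ for which $(i,j)$ is not exhausted. A fixed greedy rule succeeds, because each open group has at least $K/2\ge N$ candidates. Exactly the assigned experts are available.

Suppose $j$ is assigned to $i$. Let $k$ be the first unspent index of this pair, and write $\mu=\mu_{i,j,k}$. The expert answers $M_{t,j}=\sigma_{t,j}Y_t$, where $Y_t$ is a fresh uniform sign and, independently,
$$\sigma_{t,j}\sim Q\ \text{ if }i\ne i^*,\qquad\sigma_{t,j}\sim Q_{\xi_{X_{j,k}}(\mu)}\ \text{ if }i=i^*.$$
If the learner queries $j$, the environment updates
$$\mu_{i,j,k}\leftarrow\mu\,Q_{\xi_1(\mu)}(\sigma_{t,j})/Q(\sigma_{t,j}),\tag{18}$$
whether or not $i=i^*$. The features of expert $j$ are
$$c_{t,j}=\frac{(1,\mathbf e_i)}{\sqrt2},\qquad\ell_{t,j}=\Big(\frac1{\sqrt2},\ \sum_{x\in\{0,1\}}\frac{\kappa(\xi_x(\mu))-1/2}{3\epsilon}\,\mathbf e_{i,k,x}\Big).$$
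Both have norm at most one. The response feature has $1+2Nn\le1+26\sqrt{T/2}\le20\sqrt T$ coordinates. Features and availability are the same functions of the observed history in every instance.

**Verification of the assumptions.** Let $a_{\rm id}\in\mathbb R^{q+1}$ have entry $\sqrt{1+q}/(2\lceil q/2\rceil)$ in each odd degree and zero elsewhere. Then $\|a_{\rm id}\|_2^2\le1/2$. Odd Legendre polynomials fix the points $-1,0,1$, so $Ga_{\rm id}^\top\phi_q(d)=d$ at these points. Define
$$\Theta_j^*=\Big(-\frac1{\sqrt2},\ 3\epsilon\sum_{k=1}^n\mathbf e_{i^*,k,X_{j,k}}\Big)\,a_{\rm id}^\top,$$
where the first factor is a column vector. Its squared Frobenius norm is at most $(1/2+9/64)/2<1$.

In every group, $(\Theta_j^*)^\top\ell_{t,j}=(\kappa-1)a_{\rm id}$, where $\kappa$ is the slope of the current answer law. The resulting prediction is $\kappa M_{t,j}$, which is the conditional mean of $Y_t$. So Assumption 6.1 holds. Assumption 6.2 holds with $\theta_*=\frac{\sqrt2}{128}(7,-\epsilon^2\mathbf e_{i^*})$.

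**The transcript is independent of $i^*$.** Draw $i^*$ and all bits independently and uniformly. We show by induction that, given the learner's history, two statements hold:

1. The group $i^*$ is uniform.
2. Given also $i^*=i$, the bits are independent, with $\Pr(X_{j,k}=1)=\mu_{i,j,k}$.

Given the history, the features, the learner's choice and $Y_t$ carry no information about the instance. Consider a query to expert $j$ in group $i$.

Given $i^*=i'\ne i$, the observed $\sigma$ has law $Q$ and is independent of the bits. The numbers of group $i'$ do not change. Given $i^*=i$, the observation again has law $Q$, by (17). It depends only on $X_{j,k}$, and (18) is Bayes' rule for that bit.

The observation thus has the same law for every value of $i^*$, and both statements persist. It follows that $i^*$ is independent of the entire transcript.

**Few groups close.** Given the past, each observed $\sigma$ has law $Q$. By (18), every $\mu_{i,j,k}$ is therefore a martingale. At most one of them moves on each round, and by (16) it moves by at most $\frac45\cdot12\epsilon\le10\epsilon$. At the end of the run,
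$$\mathbb E\sum_{i,j,k}(\mu_{i,j,k}-\tfrac12)^2\le100\epsilon^2T.$$
A spent number contributes at least $9/100$, so the expected count of spent numbers is at most $18T/n$. A closed group contains more than $nK/2$ of them. The expected number of closed groups is thus at most $36T/(n^2K)\le N/4$.

**Regret.** Fix a round. By independence, group $i^*$ is closed with probability at most $1/4$, and the learner queries it with probability at most $1/N\le1/2$. With probability at least $1/4$, its expert is therefore available and not chosen. The round's regret is then at least $\epsilon^2/8$. Averaged over instances,
$$\mathbb E\operatorname{Reg}_T\ge\frac{T\epsilon^2}{32}=\frac T{2048\,n}\gtrsim\sqrt{NKT}\gtrsim\sqrt{mKT}.$$
Some instance attains this average. ∎

### B.2 The logarithm is necessary

We prove Theorem 6.4(b). Let
$$d=d_0-1,\qquad H=1+\lfloor\log_{64}(T/d_0^2)\rfloor,\qquad n=\lfloor T/(dH)\rfloor,\qquad\epsilon=\frac1{16\sqrt n}.$$
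Then $n\ge d\,16^{H-1}$, so $\sqrt d\,\epsilon4^H\le1/4$.

**The instances.** Outcomes lie in $\{0,1\}$, and a single expert answers $M_t=Y_t$. Thus $\Theta^*=0$ and $\theta_*=0$. For signs $s_{i,k}$, with $i\in[d]$ and $k\in[H]$, put
$$\vartheta_i=\sum_{k=1}^Hs_{i,k}4^{-k},\qquad\theta_0^*=\Big(\frac1{\sqrt2},\frac{\vartheta_1}{\sqrt d},\dots,\frac{\vartheta_d}{\sqrt d}\Big).$$
Run blocks $(i,k)$ of $n$ rounds in lexicographic order, and offer no expert on any remaining rounds. In block $(i,k)$, use
$$x_t^0=\Big(\frac1{\sqrt2},\ \sqrt d\,\epsilon4^k\mathbf e_i\Big),\qquad\beta_t=\frac12+\epsilon\sum_{l<k}s_{i,l}4^{k-l}.$$
Outcomes are independent, with mean $L_t^0=(x_t^0)^\top\theta_0^*=\frac12+\epsilon4^k\vartheta_i\in[5/12,7/12]$. All norms are at most one.

In this block, $L_t^0-\beta_t=\epsilon\sum_{l\ge k}s_{i,l}4^{k-l}$ has the sign of $s_{i,k}$ and magnitude at least $2\epsilon/3$. A wrong choice between querying and not querying therefore costs at least $2\epsilon/3$.

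**Testing one sign.** Flip $s_{i,k}$ and consider the transcript through the end of block $(i,k)$. Features and fees are unchanged. Outcome means change only in blocks $(i,l)$ with $l\le k$, by $2\epsilon4^{l-k}$.

For means in $[5/12,7/12]$, the Bernoulli KL divergence is at most five times the squared difference. The divergence between the two transcripts is thus at most $20n\epsilon^2\cdot16/15=1/12$. By Pinsker's inequality, their total variation distance is below $1/4$.

Under uniform signs, each decision in the block is therefore wrong with probability at least $3/8$. Since $n\ge T/(2dH)$,
$$\mathbb E\operatorname{Reg}_T\ge\frac{dHn\epsilon}4=\frac{dH\sqrt n}{64}\gtrsim\sqrt{dHT}.$$
Finally, $d\ge d_0/2$ and $H\gtrsim\log(2+T/d_0^2)$. ∎

### B.3 Reduction from adaptive linear bandits

We prove Theorem 6.4(c). Let $d=d_c-1$, $k=\min\{K,d\}$ and $\tau=1+2\sqrt{\log T}$. Then $2\le k\le d$ and $k\ge m-1$.

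**A bandit policy.** Given a deferral policy, define a bandit policy as follows. Present the menu as $k$ experts with zero fees, $c_{t,j}=(1,x_{t,j})/\sqrt2$ and $\ell_{t,j}=0$. Pull arm $\max\{I_t,1\}$. From its reward $\rho$, draw a bit $\sigma'$ with mean $\frac12+\operatorname{clip}_{[-\tau,\tau]}(\rho)/(2\tau)$. Report a fresh uniform sign $Y_t$ and, if $I_t\ne0$, the answer $\sigma'Y_t$.

By Theorem 3.1, this bandit policy has expected regret $\gtrsim k^{1/4}\sqrt{dT}$ for some $\theta$ and some menu mechanism. Fix them.

**An exactly linear instance.** For a standard Gaussian $g$, clipping changes a reward's mean by at most
$$\mathbb E(|g|-\tau+1)_+\le e^{-(\tau-1)^2/2}=T^{-2}.$$
For each arm we can therefore couple $(\rho_j,\sigma_j')$ with a bit $\sigma_j$ of mean exactly $\frac12+x_{t,j}^\top\theta/(2\tau)$, so that $\Pr(\sigma_j\ne\sigma_j')\le T^{-2}$.

The deferral environment runs the menu mechanism privately, draws these triples and answers $M_{t,j}=\sigma_jY_t$. It extends its private bandit history by arm $\max\{I_t,1\}$ and that arm's reward.

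By (15), the zero correction is optimal, with risk $\frac12-x_{t,j}^\top\theta/(2\tau)\le1$. Both assumptions hold, with $\Theta_j^*=0$ and $\theta_*=\frac{\sqrt2}{32}(1,-\theta/\tau)$. Free prediction costs one, so $\operatorname{Reg}_T$ is at least the private bandit regret divided by $2\tau$.

The private run and the run of the bandit policy can be coupled to agree with probability at least $1-1/T$. Bandit regret lies in $[0,2T]$, so the two expected bandit regrets differ by at most $2$. For $T\ge T_0$, it follows that
$$\mathbb E\operatorname{Reg}_T\gtrsim\frac{k^{1/4}\sqrt{dT}}\tau\gtrsim m^{1/4}\sqrt{\frac{d_cT}{\log T}}.$$
This completes the proof of Theorem 6.4. ∎
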